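# Question Selection with Bounded Error: Tight Limits on Capping the Number of Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive synthesizer that may be wrong with probability $\epsilon$ can stop asking questions early. We study how well it can then minimize its *cap*, the largest number of questions in any session. Without errors, a greedy rule is within a factor $O(\log m)$ of the best cap, where $m$ is the number of programs. We show that every fixed $\epsilon\in(0,1)$ changes this picture. Suppose all answers are given in a table of size $N$. Under Gap-ETH, a ratio of $m^\delta$ needs time $N^{\Omega(1/\delta)}$, and a polylogarithmic ratio needs time $N^{\Omega(\log N/\log\log N)}$, even for yes/no questions and a uniform prior. A new algorithm, *CapSy*, matches both exponents up to constant factors for every prior. When a circuit computes the answers, approximating the best cap within $2^{(\log m)^{1-\xi}}$ is PSPACE-hard for every fixed $\xi\in(0,1)$.

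**Keywords:** Interaction, Program Synthesis, Decision Trees, Hardness of Approximation

## 1 Introduction

An interactive synthesizer narrows a domain of candidate programs by questioning its user. Ji, Liang, Xiong, Zhang and Hu [15] formalized the choice of these questions. Their algorithm *SampleSy* follows the greedy rule *minimax branch*, which picks the question whose worst answer leaves the least probability mass. Some of its sessions took as many as 18 questions. This led them to *EpsSy*, which shortens sessions by accepting a wrong result with probability at most $\epsilon$.

The error analysis of *EpsSy* [15, Theorem 4.6] takes an upper bound on the session length as a parameter, but does not compare it with the best possible bound. A natural improvement would be a promise to the user: *the result is correct with probability 95%, and no session is much longer than the smallest cap that allows this accuracy.* For exact identification, minimax branch with equal weights keeps such a promise up to a factor $O(\log m)$ [3, 7].

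With errors, the greedy rule can be far off. Take $s\ge2$ and a uniform prior on $m=40s^3$ programs of three kinds.

- There are $s$ groups of $2s^2$ programs. Each group has a yes/no membership question.
- There is an $s\times s$ grid of programs. One question returns the row and one returns the column. Both return $\bot$ outside the grid.
- The remaining programs give distinct answers to a question $q_0$, which returns $\bot$ on the groups and the grid.

Each program also has an equality question, which asks whether it is the target. Three questions identify everything outside the groups, so a cap of 3 gives error at most 5%. Minimax branch asks $q_0$, then tests the groups, and uses equality questions inside a group. Its first $s$ questions identify at most $1+\binom s2<s^2$ programs in the groups and the grid together. To reach 95% accuracy it therefore needs a cap larger than $s=\Theta(m^{1/3})$.

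Looking one question ahead would repair this example. Our main result is that, under standard assumptions, no polynomial-time repair works in general. We hide the grid behind $k$ locks whose keys must form a solution of a hard search problem. A matching algorithm shows that this construction gives the right trade-off between time and ratio.

The contributions are as follows. Here $N$ is the input length, and the lower bounds hold for every fixed $\epsilon\in(0,1)$, with yes/no questions and a uniform prior.

- **A lower bound for explicit domains (Theorem 3.6).** Under Gap-ETH, ratio $m^\delta$ needs time $N^{\Omega(1/\delta)}$, and a polylogarithmic ratio needs time $N^{\Omega(\log N/\log\log N)}$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no computable ratio $m^{o(1)}$, in the sense of that theorem, is achievable in polynomial time.
- **A matching algorithm (Theorem 4.2).** For any prior and answer domain, *CapSy* achieves ratio $O(m^\delta)$ in time $N^{O(1/\delta)}$, and ratio $O(\log^2m)$ in time $N^{O(\log N/\log\log N)}$, without exceeding the error $\epsilon$.
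- **A lower bound for solver-aided synthesis (Theorem 5.2).** When a circuit gives the semantics, even ratio $2^{(\log m)^{1-\xi}}$ is PSPACE-hard. Unless $\mathrm{PH}=\mathrm{PSPACE}$, polynomial time per turn with an NP oracle cannot guarantee a polynomial ratio.

These results concern the cap. The Gap-ETH bound extends to high moments of the session length (Corollary 3.7). We make no claim about its mean, which is the formal objective in [15].

## 2 Question Selection with Bounded Error and a Cap

### 2.1 The Problem

We use the notation of [15]. An instance has a program domain $\mathbb P$ with a prior $\varphi$, a question domain $\mathbb Q$, and an answer domain $\mathbb A$, all finite. Program $p$ answers question $q$ with $\mathbb D[p](q)$. Indistinguishable programs are merged, and $m=|\mathbb P|\ge2$. An instance is *explicit* if $\mathbb D$ is given as a table. Its length, including all rational parameters, is $N$. Logarithms are binary.

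**Definition 2.1 (Strategy).** A strategy is a finite tree whose internal nodes carry questions, whose edges carry answers, and whose leaves carry programs. It *identifies* $p$ if the answers of $p$ lead to a leaf carrying $p$. Its *error* is the prior mass of the programs it does not identify. Its *cap* is its depth.

The unsafe question selection functions of [15] must also ask informative questions and return consistent programs. Skipping questions and relabelling leaves enforces both conditions without increasing the error or the cap.

**Definition 2.2 (Optimal Cap).** $\mathrm{OPT}_\epsilon$ is the smallest cap of a strategy with error at most $\epsilon$.

Randomization does not lower $\mathrm{OPT}_\epsilon$, since some outcome of the coins has at most the average error.

### 2.2 The Gap Problem

**Definition 2.3 ($\alpha$-Gap).** Fix $\epsilon\in(0,1)$ and a function $\alpha(m)\ge1$. Given an instance with yes/no questions and a uniform prior, distinguish between

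- YES: $\mathrm{OPT}_\epsilon\le\log m+2$, and
- NO: $\mathrm{OPT}_{\epsilon+1/\sqrt m}>\alpha(m)(\log m+2)$.

Any $\alpha$-approximation for the optimal cap solves $\alpha$-Gap. This remains true if its strategy may have error $\epsilon+1/\sqrt m$.

**Assumption 2.4 (Gap-ETH [11, 19]).** There are constants $c_0,\mu,\Delta>0$ with the following property. Consider 3-CNF formulas on $n$ variables, each occurring in at most $\Delta$ clauses. No $O(2^{c_0n})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least a $\mu$ fraction of the clauses.

All proofs are in the appendices.

## 3 Lower Bound I: Explicit Domains

### 3.1 Overview

We build a *core* of programs and ask how many of them a short strategy can identify. Each core program holds $k$ shares $x_1,\ldots,x_k$. To read $x_i$, a question must present a key for lock $i$, and the keys are partial solutions of a search problem. The keys of one global solution can read every share vector.

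Each program also carries a consistency test that the keys must pass. The seed of this test is secret-shared among the $x_i$. An adaptive strategy thus has to commit to most of its keys before its answers reveal the seed. Without a global solution, few seeds tolerate those keys.

A strategy could try to learn the seed by opening one lock with many keys. A hash function, whose seed is shared in the same way, makes this rare.

### 3.2 From a Core to an Instance

A *core* has $XY$ programs, where $X$ is a power of two and $Y^2\le X$. It has *strong questions*, each answered by $\bot$ or by a $\kappa$-bit string. An answer other than $\bot$ is a *hit*. A *strong tree* is a tree of strong questions that repeats no question along a path. Its *transcripts* are the root-to-leaf paths followed by core programs.

To *pad* a core, add *easy* programs until there are
$$m=\lceil (XY-X)/\epsilon\rceil$$
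programs in total, and take the uniform prior. The padded instance has three kinds of yes/no questions.

1. For each strong question $q$ and $u\in[\kappa]$, a *bit question* asks whether $q$ is a hit whose $u$-th bit is 1.
2. Each core program has an equality question.
3. One question asks whether the program is easy, and $\lceil\log m\rceil$ questions read the index of an easy program.

Easy programs answer 0 to the first two kinds, and core programs answer 0 to the third. All programs are distinguishable.

**Lemma 3.1.** *Let $X$ and $Y$ be sufficiently large in terms of $\epsilon$. Then $m\ge XY$, and the following hold.*

1. *If some tree of bit questions of depth $\log X$ identifies $X$ core programs, then $\mathrm{OPT}_\epsilon\le\log m+2$.*
2. *Suppose every strong tree of depth at most $D$ has at most $X/(2(D+1))$ transcripts. Then every strategy with cap at most $D$ identifies at most $X/2$ core programs, and $\mathrm{OPT}_{\epsilon+1/\sqrt m}>D$.*

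### 3.3 Ingredients

**Definition 3.2 (List System).** A list system has $n$ Boolean variables and $k\ge2$ blocks. Block $i$ has a scope $W_i\subseteq[n]$ and a list $\Sigma_i$ of assignments to $W_i$. The size of the system is $L=n+k+\sum_i|\Sigma_i|$.

- It is *consistent* if some assignment to $[n]$ restricts to a member of every list.
- For an integer $0\le t<k$ and $\beta\in(0,1]$, it is *$(t,\beta)$-conflicting* if the following holds. Whenever we choose $k-t$ blocks and one member of each of their lists, at least $\beta n$ variables receive both values.

We use two standard generators, both computable in polynomial time.

**Fact 3.3 (Expander walks [2], [27, Chapter 4]).** For $\Lambda\ge\log n$, a uniform seed of $O(\Lambda/\beta)$ bits determines a sequence $v_1,\ldots,v_\ell\in[n]$ with $\ell=O(\Lambda/\beta)$. It misses any fixed set of at least $\beta n$ elements with probability at most $2^{-\Lambda}$.

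**Fact 3.4 (Almost independence [23]).** A uniform seed of $O(j+\Lambda+\log\log R)$ bits determines $R$ bits, any $j$ of which are within statistical distance $2^{-\Lambda}$ of uniform.

### 3.4 The Locked Core

Fix a list system, parameters $t,\beta$, and an integer $\lambda\ge\max\{3,\log n,\log k\}$. Put
$$D=2^\lambda-1,\qquad b=4\lambda,\qquad \Lambda=kb.$$

**Seed.** A seed $z$ of $s=O(\Lambda/\beta)$ bits has two parts. The first determines sampled variables $v_1,\ldots,v_\ell$ by Fact 3.3. The second determines a hash value $H(i,\sigma)\in\{0,1\}^b$ for every $i$ and $\sigma\in\Sigma_i$. By Fact 3.4 with $j=2\Lambda$ and $R\le bk2^n$, any $2k$ hash values are within distance $2^{-\Lambda}$ of uniform.

**Shares.** Let
$$\kappa=\left\lceil\frac{2(s+\ell+\Lambda)}{t+1}\right\rceil,\qquad \mathbb F=\mathrm{GF}(2^\kappa).$$
Since $\kappa\ge8\lambda$, we can fix $k$ distinct points of $\mathbb F$. Each $x\in\mathbb F^k$ lists the values at these points of a unique polynomial of degree less than $k$. Let $z(x)$ be the first $s$ bits of its $t+1$ highest coefficients.

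Once these coefficients are fixed, the other $k-t-1$ coefficients correspond bijectively to any $k-t-1$ shares. Hence

$$\text{for uniform }x,\ z(x)\text{ is uniform and independent of any fixed set of at most }k-t-1\text{ shares.}\tag{1}$$

**Programs.** The core programs are all triples $(x,y,h)$ with $x\in\mathbb F^k$, $y\in\{0,1\}^\ell$ and $h\in(\{0,1\}^b)^k$. Set $X=2^{k\kappa}$ and $Y=2^{\ell+\Lambda}$. Then $Y^2\le X$, because $t+1\le k$.

**Questions.** There is a strong question $(i,\sigma)$ for each $i$ and $\sigma\in\Sigma_i$. On $(x,y,h)$, compute $H$ and $v_1,\ldots,v_\ell$ from $z(x)$. The answer is $x_i$ if
$$H(i,\sigma)=h_i\quad\text{and}\quad \sigma(v_j)=y_j\ \text{ for all }j\text{ with }v_j\in W_i.\tag{2}$$
Otherwise the answer is $\bot$.

### 3.5 Properties of the Locked Core

**Lemma 3.5.** *Let $\lambda$ also be at least a constant $\lambda_0(\epsilon)$. The padded locked core can be built in time polynomial in $mL$, and*
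$$k\lambda\le\log m=O\!\left(\frac{k^2\lambda}{\beta(t+1)}\right),$$
*with an absolute implied constant. If the system is consistent, then $\mathrm{OPT}_\epsilon\le\log m+2$. If it is $(t,\beta)$-conflicting, then $\mathrm{OPT}_{\epsilon+1/\sqrt m}\ge2^\lambda$.*

When $\beta$ and $t/k$ are constant, the gap is $m^{\Omega(1/k)}$. This gives the main theorem.

**Theorem 3.6.** *Fix $\epsilon\in(0,1)$, and consider explicit instances.*

1. *Under Gap-ETH there is $c>0$ such that, for every sufficiently small fixed $\delta>0$, the problem $m^\delta$-Gap has no $O(N^{c/\delta})$-time algorithm.*
2. *Under Gap-ETH, for every fixed $C\ge1$, the problem $(\log m)^C$-Gap has no $N^{o(\log N/\log\log N)}$-time algorithm.*
3. *Let $g\ge1$ be computable, nondecreasing and unbounded. Unless $\mathrm{FPT}=\mathrm W[1]$, the problem $m^{1/g(m)}$-Gap has no polynomial-time algorithm.*

Write $len$ for the number of questions in a session, with the target drawn from the prior.

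**Corollary 3.7.** *Assume Gap-ETH, and fix $\epsilon\in(0,1)$ and a sufficiently large integer $j$. The minimum of $(\mathbb E[len^j])^{1/j}$ over strategies with error at most $\epsilon$ cannot be approximated within $m^{1/j}$ in time $O(N^{cj/2})$. This holds for deterministic and for randomized strategies.*

## 4 A Matching Algorithm: *CapSy*

### 4.1 Overview

If minimax branch removes at least a $1/K$ fraction of the weight, *CapSy* follows it. This can happen only $O(K\log m)$ times in a session.

Otherwise every question has one dominant answer, and the programs giving any other answer have less than a $1/K$ fraction of the weight. *CapSy* then scores each question by solving this small subproblem recursively. The recursion has depth $O(\log_K m)$.

### 4.2 Question Selection

Assume $0<\epsilon<1$. Round the prior to integer weights
$$\gamma(p)=\left\lfloor \min\{\varphi(p),2\epsilon\}\cdot m^2/\epsilon\right\rfloor.$$
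Their total is at most $\Gamma=2m^3$. Let $\mathbb P_+$ be the set of programs with positive weight. The *gain* of a strategy on $V\subseteq\mathbb P_+$ is the weight of the programs of $V$ that it identifies.

The procedure below has an integer parameter $K\ge2$ and a guess $D\ge1$ for the optimal cap. Put $J=\lceil D\ln\Gamma\rceil+2$.

**Algorithm 1.** $\mathrm{Solve}(V,h)$

1. If $h=0$ or $|V|\le1$, return a leaf carrying a heaviest program of $V$. Use any program if $V$ is empty.
2. If some question splits $V$ into answer classes that all have weight at most $(1-1/K)\gamma(V)$, ask it. On each nonempty class $U$, continue with $\mathrm{Solve}(U,h)$.
3. Otherwise, let $a_q$ be the heaviest answer to $q$ in $V$, and let $M_q=\{p\in V:\mathbb D[p](q)\ne a_q\}$. Set $R_0=V$. For $j=1,\ldots,J$:
   - For every $q$, compute $\mathrm{Solve}(M_q\cap R_{j-1},h-1)$ and its gain on $M_q\cap R_{j-1}$.
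   - Let $q_j$ have the largest gain, and let $T_j$ be its strategy.
   - Set $U_j=M_{q_j}\cap R_{j-1}$ and $R_j=R_{j-1}\setminus U_j$.

   Return the strategy that asks $q_1,q_2,\ldots$ in order and switches to $T_j$ at the first answer different from $a_{q_j}$. If it never switches, it outputs a heaviest program of $R_J$, or any program if $R_J$ is empty.

*CapSy* first checks whether a single leaf meets the error target. If not, it tries $D=1,2,\ldots,m-1$. For each $D$ it computes $\mathrm{Solve}(\mathbb P_+,h)$ and applies one *repair*: take the most probable unidentified program, if there is one, and add a question that separates it from the label of its leaf. *CapSy* returns the first strategy that meets the error target.

### 4.3 Properties of *CapSy*

Let $\mathrm{val}(V)$ be the largest gain on $V$ of a strategy with cap at most $D$.

**Lemma 4.1.** *$\mathrm{Solve}(V,h)$ has cap at most $K\ln\Gamma+hJ+1$ and gain at least $\mathrm{val}(V)-(J/K)^h\gamma(V)$. If $\gamma(V)<K^h$, its gain is at least $\mathrm{val}(V)$.*

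**Theorem 4.2.** *Take any explicit instance, any $\epsilon\in(0,1)$, and an integer $1\le r\le\lceil\log m\rceil$. With suitable $K$ and $h$, CapSy runs in time $N^{O(r)}$ and returns a deterministic strategy with either of the following guarantees.*

1. *The error is at most $\epsilon$, and the cap is $O\big((m^{1/r}+r\,\mathrm{OPT}_\epsilon)\log m\big)$.*
2. *For a given $0<\eta\le\epsilon/2$, the error is at most $\epsilon+\eta$, and the cap is $O(\eta^{-1/r}\,\mathrm{OPT}_\epsilon\log^2m)$.*

In part 1, the choice $r=\lceil2/\delta\rceil$ gives ratio $O(m^\delta)$. The choice $r=\lceil\log m/\log\log m\rceil$ gives ratio $O(\log^2m)$. These match the first two parts of Theorem 3.6.

Part 2 shows that hard instances must have a small gap in error: a constant slack $\eta$ allows ratio $O(\log^2m)$ in polynomial time. Its dependence on $\eta$ is also tight under Gap-ETH. At $\eta=1/\sqrt m$, an algorithm with ratio $\eta^{-\delta}\,\mathrm{polylog}\,m$ solves $m^\delta$-Gap for large $m$, and so needs time $N^{\Omega(1/\delta)}$.

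## 5 Lower Bound II: Domains Given by Circuits

*SampleSy* and *EpsSy* reach exponentially large domains through a sampler and an SMT solver. To model this setting, let a *circuit instance* have $\mathbb P=\{1,\ldots,m\}$ with $m$ in binary, the uniform prior, and a Boolean circuit for $\mathbb D$. An NP oracle then suffices for satisfiability queries about the semantics. It also suffices for almost uniform sampling of the remaining programs [14].

### 5.1 A Core of Conversations

**Fact 5.1 (IP = PSPACE [25], with parallel repetition [13, Appendix C]).** For every language in PSPACE there is a polynomial $k=k(n)\ge n$ with the following property. For inputs of length $n$ and every $\Lambda\ge1$, there is a $k$-round public-coin proof system with $\kappa=2k\Lambda$. In round $i$ the prover sends $\kappa/2$ bits $y_i$, and the verifier replies with $\kappa$ uniform bits $x_i$. The verifier decides in time polynomial in $n$ and $\Lambda$. Completeness is 1, and the soundness error is at most $2^{-\Lambda}$.

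The core programs are all conversations $(y_1,x_1,\ldots,y_k,x_k)$. Thus $X=2^{k\kappa}$ and $Y=2^{k\kappa/2}$. A strong question of *level* $i$ is a string $(y_1,x_1,\ldots,y_i)$. Its answer is $x_i$ if the conversation begins with this string and is accepted, and $\bot$ otherwise. Padding this core gives a circuit instance.

### 5.2 Properties of the Construction

**Theorem 5.2.** *Fix $\epsilon,\xi\in(0,1)$.*

1. *On circuit instances, $2^{(\log m)^{1-\xi}}$-Gap is PSPACE-hard.*
2. *Consider a possibly randomized question selection algorithm that uses polynomial time per turn and a fixed oracle in the polynomial hierarchy. Unless $\mathrm{PH}=\mathrm{PSPACE}$, it cannot have error at most $\epsilon$ and cap at most $\mathrm{poly}(N)\cdot\mathrm{OPT}_\epsilon$ on all circuit instances.*

## 6 Related Work

**Question selection in interactive synthesis.** Ji et al. [15] introduced the bounded-error problem and bounded the error of *EpsSy*. They gave no approximation ratio for its number of questions. Our results limit any extension of their guarantees to the longest session.

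**Minimum-height decision trees.** Without errors, the greedy ratio is logarithmic [3], and this is optimal unless $\mathrm P=\mathrm{NP}$ [7, 12, 17]. One tree can approximate the mean and the maximum simultaneously [10]. Our analysis of *CapSy* follows the dominant answers through an optimal tree, a standard argument in this literature.

The closest result with errors is by Nan, Wang and Saligrama [22]. Their cap is within a logarithmic factor of $\mathrm{OPT}_\epsilon$, but their error bound is $k(k-1)l\epsilon$ for $k$ classes and $l$ leaves. For identification with a constant $\epsilon$, this bound is vacuous. Theorem 3.6 shows that, under its assumptions, their ratio is unattainable in polynomial time with the error kept at $\epsilon$.

**VC and Littlestone dimensions.** Bazgan, Foucaud and Sikora [4] study how many classes a fixed number of nonadaptive questions can create, and rule out a PTAS unless $\mathrm P=\mathrm{NP}$. Manurangsi and Rubinstein [20] prove quasi-polynomial lower bounds for approximating the VC and Littlestone dimensions. Manurangsi [18] rules out ratio $o(\log N)$ in polynomial time under randomized Gap-ETH. For circuit inputs, see [21, 24].

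We take two ideas from [20]: questions can encode partial assignments while concepts carry tests, and the assignments must be fixed before the test is revealed. Those dimensions are at most $\log m$, so their gaps are at most logarithmic. Our soundness proof has to withstand $m^{\Omega(1/k)}$ adaptive questions.

**Techniques from other areas.** Building hard instances from short randomized checks follows the distributed PCP framework [1, 16]. Our shares form a ramp scheme [6]. The recursion in *CapSy* is in the style of recursive greedy algorithms [8, 9], and a recent preprint [28] studies similar time bounds for directed Steiner tree. The count in Appendix C resembles state-restoration soundness [5].

## 7 Conclusion

An error budget can shorten the longest session, but it makes a near-optimal cap much harder to find. For explicit domains under Gap-ETH, the time needed for ratio $m^\delta$ has exponent $\Theta(1/\delta)$. The time needed for ratio $O(\log^2m)$ has exponent $\Theta(\log N/\log\log N)$. For domains given by circuits, a polynomial ratio is PSPACE-hard. We do not know whether the tight exponents follow from ETH alone.

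## Appendix A: Proofs for Section 3

**Proof of Lemma 3.1.** Put $E=XY-X$. If $Y\ge1/(1-\epsilon)$, then $m\ge E/\epsilon\ge XY$. Also $E\le\epsilon m<E+1$.

*Part 1.* Ask whether the target is easy. If it is, read its index. Otherwise run the given tree. This misses at most $E$ programs and uses at most $1+\lceil\log m\rceil$ questions.

*Part 2.* Let $T$ have cap at most $D$. The *default path* of a core program answers equality questions with 0 and all other questions truthfully.

Define a strong tree $T'$ that simulates this path. It answers questions of the second and third kinds with 0 itself. For a bit question it asks the underlying strong question, unless it has already done so. Then $T'$ has depth at most $D$, and a program's transcript in $T'$ determines its default path.

Suppose $T$ identifies a core program $p$. Then either the equality question of $p$ lies on its default path, or $p$ labels the leaf of that path. So each transcript accounts for at most $D+1$ identified core programs, and the total is at most $X/2$.

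Hence $T$ misses at least $E+X/2$ programs, and its error exceeds $\epsilon+(X/2-1)/m$. Since $m\le X^{3/2}/\epsilon+1$, we have $X/2-1\ge\sqrt m$ for large $X$. ∎

**Proof of Lemma 3.5.** We have $\log m\ge\log Y\ge\Lambda$ and $\log m\le\log(XY)+\log(1/\epsilon)+1$. The definition of $\kappa$ now gives the size bounds, provided $\lambda_0\ge\log(1/\epsilon)+1$. The table has $m$ rows and at most $\kappa L+m+\log m+2$ columns, and each entry takes polynomial time. Since $X,Y\ge2^\lambda$, Lemma 3.1 applies for a suitable $\lambda_0$.

*Consistent systems.* Let $a$ be an assignment whose restriction $\sigma_i$ to $W_i$ lies in $\Sigma_i$ for every $i$. For each $x\in\mathbb F^k$, use the seed $z(x)$ to define
$$p_x=\big(x,\ (a(v_j))_{j\le\ell},\ (H(i,\sigma_i))_{i\le k}\big).$$
Every question $(i,\sigma_i)$ satisfies (2) on $p_x$. The $k\kappa=\log X$ corresponding bit questions therefore read $x$, and so identify all $X$ programs $p_x$. Apply Lemma 3.1(1).

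*Conflicting systems.* Fix a strong tree of depth at most $D$. Call a block *opened* once one of its questions has been a hit. The *critical step* of a transcript is the first step at which there have been $2k$ hits or $k-t$ blocks are opened. It need not exist.

The *signature* of a transcript is the following pair $(A,B)$.

- $A$ is the set of steps with hits, up to and including the critical step. If there is no critical step, $A$ contains all steps with hits.
- $B$ is the set of steps, in the whole transcript, at which a block is first opened.

Since $|A|\le2k$ and $|B|\le k$, there are at most $(D+1)^{3k}=2^{3k\lambda}$ signatures. Fix one. We count its transcripts in three steps.

*Step 1: two programs with the same $x$ and the same $B$ have the same transcript.* Suppose their transcripts agree so far, and the next question is $(i,\sigma)$. If block $i$ is unopened, then for both programs this question is a hit exactly when the step belongs to $B$.

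If block $i$ was opened by $\sigma'$, then by (2), $x$ and $\sigma'$ determine $h_i$ and every $y_j$ with $v_j\in W_i$. These values decide whether $(i,\sigma)$ is a hit. In both cases a hit returns $x_i$, so the transcripts continue to agree.

*Step 2: transcripts without a critical step.* Such a transcript has hits exactly at the steps in $A$, and it reveals at most $k-t-1$ shares. It is determined by their values in order of first appearance, padded with zeros to length $k-t-1$. The number of these transcripts is thus at most
$$2^{\kappa(k-t-1)}=X2^{-\kappa(t+1)}\le X2^{-\Lambda}.$$

*Step 3: transcripts with a critical step.* The critical step is $\max A$. For any $x\in\mathbb F^k$, simulate the tree as follows. At a step outside $A$, answer $\bot$. At a step in $A$, answer the question $(i,\sigma)$ with $x_i$. Halt when the question at step $\max A$ has been posed, without answering it. Abort if a leaf is reached earlier, or if a $(k-t)$-th distinct share would be read.

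Say that $x$ *passes* if the simulation does not abort and, under the seed $z(x)$, the questions at the steps in $A$ satisfy one of two conditions.

(a) There are $2k$ of them, and $H$ is constant on those belonging to each block.

(b) They involve exactly $k-t$ blocks, and the first assignments presented for these blocks do not conflict on any sampled variable.

Take $x$ uniformly at random, and condition on a non-aborting run of the simulation. This event only fixes the values of at most $k-t-1$ specified shares. By (1), the seed is still uniform, while the questions are now fixed and distinct.

Condition (a) imposes at least $k$ independent equalities on $2k$ hash values. It has probability at most $2^{-bk}+2^{-\Lambda}=2\cdot2^{-\Lambda}$. In condition (b), the fixed assignments conflict on at least $\beta n$ variables, all of which the sample must miss. This has probability at most $2^{-\Lambda}$. So at most $3X2^{-\Lambda}$ vectors pass.

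Now let $(x,y,h)$ have a transcript with signature $(A,B)$ and a critical step. Before that step at most $k-t-1$ blocks are opened, so the simulation reproduces the transcript and does not abort. Every question at a step in $A$ satisfies (2). Hence (a) holds if there are $2k$ hits, and (b) holds if $k-t$ blocks are opened. So $x$ passes. By Step 1, different transcripts give different vectors $x$. There are therefore at most $3X2^{-\Lambda}$ such transcripts.

Summing over the signatures, the tree has at most
$$2^{3k\lambda}\cdot4X2^{-4k\lambda}=4X2^{-k\lambda}\le\frac{X}{2(D+1)}$$
transcripts, since $(k-1)\lambda\ge3$. Apply Lemma 3.1(2). ∎

**Proof of Theorem 3.6.** *Parts 1 and 2.* Take a formula from Assumption 2.4 with $M$ clauses. We may assume that every variable occurs, so $n/3\le M\le\Delta n$. For $2\le k\le M$, split the clauses into $k$ groups of at most $2M/k$ clauses. Let $W_i$ be the variables of group $i$, and let $\Sigma_i$ be its satisfying assignments. A satisfiable formula gives a consistent system.

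Suppose instead that every assignment violates at least $\mu M$ clauses. Put $t=\lfloor\mu k/4\rfloor$. Choose list members for $k-t$ blocks, and let $Z$ be the set of variables on which they conflict. Take an assignment that agrees with these members outside $Z$. It violates at most $\mu M/2$ clauses in the omitted groups and at most $\Delta|Z|$ other clauses. So $|Z|\ge\mu n/(6\Delta)$, and the system is $(t,\mu/(6\Delta))$-conflicting.

We have $t+1\ge\mu k/4$. By Lemma 3.5, there are constants $C_1,C_2$, depending only on $\mu$ and $\Delta$, such that
$$k\lambda\le\log m\le C_1k\lambda,$$
and both $N$ and the time of the reduction are at most $2^{C_2(k\lambda+n/k)}$.

For part 1, let $\delta\le1/(4C_1)$, and choose
$$k=\lfloor1/(2C_1\delta)\rfloor,\qquad\lambda=\lceil n/k^2\rceil.$$
For large $n$,
$$m^\delta(\log m+2)\le2^{\lambda/2}(C_1k\lambda+2)<2^\lambda,$$
so the reduction produces an instance of $m^\delta$-Gap. Moreover,
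$$C_2(k\lambda+n/k)\le3C_2n/k\le12C_1C_2\delta n.$$
Put $c=c_0/(24C_1C_2)$. For $\delta\le c$, the reduction followed by an $O(N^{c/\delta})$-time algorithm takes time $O(2^{c_0n/2})$. This contradicts Gap-ETH.

For part 2, choose $\lambda=\lceil(C+2)\log n\rceil$ and $k=\lfloor\sqrt{n/\lambda}\rfloor$. Both $\log m$ and $\log N$ are then $\Theta(\sqrt{n\log n})$. For large $n$ we have $(\log m)^C(\log m+2)<2^\lambda$. Since $\log^2N/\log\log N=\Theta(n)$, the supposed algorithm would run in time $2^{o(n)}$.

*Part 3.* We reduce from finding a clique of size $w\ge3$ in a graph with $\nu$ vertices. Encode the vertices by a binary code of length $n_0=O(\log^2\nu)$ and relative distance at least $1/4$. A Reed–Solomon code concatenated with the Hadamard code suffices.

Use $w$ segments of $n_0$ variables, so that $n=wn_0$. There is one block for each pair of segments. Its list contains the encodings of all ordered pairs of adjacent vertices.

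A clique gives a consistent system. If there is no clique, every choice of one member per list puts two different codewords on some segment. The system is then $(0,1/(4w))$-conflicting. By Lemma 3.5, $\lambda\le\log m\le C(w)\lambda$ for a computable function $C$.

Compute $\lambda_1(w)\ge\max\{3,\lambda_0,\log\binom w2\}$ such that every $\lambda\ge\lambda_1(w)$ satisfies
$$g(2^\lambda)\ge2C(w)\quad\text{and}\quad2^{\lambda/2}(C(w)\lambda+2)<2^\lambda.$$
Set $\lambda=\lceil\log n\rceil+\lambda_1(w)$. Then $m^{1/g(m)}(\log m+2)<2^\lambda$. Also
$$m\le(2^{\lambda_1(w)+1}n)^{C(w)}\le f(w)\,\nu$$
for a computable $f$. A polynomial-time algorithm for the gap problem would therefore put Clique in FPT. ∎

**Proof of Corollary 3.7.** Apply Theorem 3.6(1) with $\delta=2/j$, and put $u=\log m+2$. In a YES instance the minimum is at most $u$.

Suppose that in a NO instance some strategy with error at most $\epsilon$ has $(\mathbb E[len^j])^{1/j}\le m^{1/j}u$. By Markov's inequality, it asks more than $m^{2/j}u$ questions with probability at most $1/m$. Truncating it there gives error at most $\epsilon+1/m$, a contradiction. So an $m^{1/j}$-approximation separates the two cases. ∎

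## Appendix B: Proofs for Section 4

**Proof of Lemma 4.1.** Along a path, the weight of the current set never increases. Each use of Line 2 multiplies it by at most $1-1/K$, so there are at most $K\ln\Gamma+1$ such uses. Line 3 is used at most $h$ times and contributes at most $J$ questions each time. This bounds the cap.

We prove the bounds on the gain by induction on $h$, and then on $|V|$. If $|V|\le1$, the result is optimal. If $h=0$, the first bound is trivial, and the hypothesis of the second forces $V=\emptyset$. In Line 2, both bounds follow by summing over the classes, because $\mathrm{val}$ is subadditive over a partition.

Consider Line 3. Here $\gamma(M_q)<\gamma(V)/K$ for every $q$. Put $e=0$ if $\gamma(V)<K^h$, and otherwise put
$$e=\lfloor(J/K)^{h-1}\gamma(V)/K\rfloor.$$
By induction and integrality, each recursive call on a set $U$ has gain at least $\mathrm{val}(U)-e$. It suffices to show that the returned strategy has gain at least $\mathrm{val}(V)-Je$.

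Let $T^*$ have cap at most $D$ and identify a set $S\subseteq V$ of weight $\mathrm{val}(V)$. Follow the answers $a_q$ through $T^*$, and let $p_0$ label the leaf reached. Put $S_0=S\cap\{p_0\}$ and $S'=S\setminus S_0$. Every program in $S'$ leaves this path. So $S'$ is covered by at most $D$ of the sets $M_q$.

Let $g_j$ be $e$ plus the gain of $T_j$ on $U_j$. The strategy $T^*$ shows that $\mathrm{val}(U)\ge\gamma(S\cap U)$ for every $U\subseteq V$. Together with the greedy choice of $q_j$, this gives
$$g_j\ge\gamma(S\cap U_j),\qquad g_j\ge\gamma(S'\cap R_{j-1})/D.\tag{3}$$
Define the integer deficit
$$d_j=\gamma(S)-\sum_{i\le j}g_i-\gamma(S_0\cap R_j).$$
The first inequality in (3) implies $d_j\le\gamma(S'\cap R_j)$. It also implies
$$d_j=d_{j-1}-g_j+\gamma(S_0\cap U_j)\le d_{j-1}.$$
If $p_0\notin U_j$, the second inequality in (3) gives $d_j\le(1-1/D)d_{j-1}$.

The sets $U_j$ are disjoint, so at most one of them contains $p_0$. Therefore
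$$d_J\le\Gamma(1-1/D)^{J-1}<1,$$
and hence $d_J\le0$. The final leaf has gain at least $\gamma(S_0\cap R_J)$. So the total gain is at least $\gamma(S)-Je$. ∎

**Proof of Theorem 4.2.** If $\mathrm{OPT}_\epsilon=0$, the initial check succeeds. Otherwise $1\le\mathrm{OPT}_\epsilon\le m-1$, since one question can always eliminate a candidate.

For part 1, set $\eta=0$ and $h=5r$, and let $K$ be the least integer with $K^r\ge m$. Then $K^h>\Gamma$. For part 2, set $h=r$, and let $K$ be the least integer with $(J/K)^r\le\eta$. In both cases Lemma 4.1 gives gain at least $\mathrm{val}(\mathbb P_+)-\eta\gamma(\mathbb P_+)$.

Consider the iteration with $D=\mathrm{OPT}_\epsilon$. An optimal strategy misses $\gamma$-weight at most $m^2$, and $\gamma(\mathbb P_+)\le m^2/\epsilon$. So the set $Z\subseteq\mathbb P$ of programs missed before the repair satisfies
$$\gamma(Z)\le m^2(1+\eta/\epsilon)<2m^2.$$
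A program with $\varphi(p)\ge2\epsilon$ has weight $2m^2$, so it is not in $Z$. Undoing the rounding gives
$$\varphi(Z)\le(\gamma(Z)+m)\,\epsilon/m^2\le\epsilon+\eta+\epsilon/m.$$
If $\varphi(Z)>\epsilon+\eta$, the most probable program of $Z$ has mass greater than $\epsilon/m$. The repair identifies it and loses no other program. So the error target is met at some $D\le\mathrm{OPT}_\epsilon$.

The cap is at most $K\ln\Gamma+hJ+2$, where $J=O(\mathrm{OPT}_\epsilon\log m)$. Substituting the two choices of $K$ and $h$ gives the stated bounds.

For the running time, consider the calls generated from one call through Line 2 alone. Their sets are distinct and form a laminar family, so there are at most $2m$ of them. Each makes at most $J|\mathbb Q|$ calls with parameter $h-1$. Since $J=O(m\log m)$ and $h=O(r)$, the total time is $N^{O(r)}$. ∎

## Appendix C: Proof for Section 5

**Proof of Theorem 5.2.** Fix a language in PSPACE and an input of large length $n$. Choose an integer $a\ge1$ with $(a+3)(1-\xi)<a$, and put
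$$\lambda=k^a,\qquad D=2^\lambda-1,\qquad\Lambda=(k+1)\lambda+2.$$
The padded core of Section 5.1 has a polynomial-size circuit. Strings that encode no question are answered with 0. Since $\log m=O(k^3\lambda)$, for large $n$ we have
$$2^{(\log m)^{1-\xi}}(\log m+2)\le D.$$

*Inputs in the language.* Follow a deterministic honest prover. In round $i$, read $x_i$ with the $\kappa$ bit questions for the current prefix. This uses $\log X$ questions and identifies the $X$ conversations of that prover, all of which are accepted. Lemma 3.1(1) gives a YES instance.

*Inputs outside the language.* Fix a strong tree of depth at most $D$. A *record* is a hit whose level exceeds that of every earlier hit. Let $B$ be the set of steps with records. There are at most $(D+1)^k$ choices of $B$. Fix one.

The answers at the records determine the whole transcript. Indeed, a record of level $i$ shows that the conversation is accepted and reveals it through $x_i$. This settles all questions of level at most $i$. A question of higher level, asked at a step outside $B$, is answered with $\bot$.

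A transcript without a hit of level $k$ has at most $k-1$ records. So there are at most $X2^{-\kappa}\le X2^{-\Lambda}$ such transcripts.

A transcript with a hit of level $k$ comes from a single accepted conversation. To count these, define a prover $P_B$. It simulates the tree up to the next step in $B$, answering the other steps as just described. Suppose the question at that step has level $i$. The prover sends the $y$-parts of this question in all unplayed rounds up to $i$. It then receives $x_i$, uses it as the answer, and resumes the simulation. Whenever these instructions are undefined, it sends zeros.

Let $p$ be a conversation with record set $B$ and a hit of level $k$. Its record questions are prefixes of $p$. By induction over the records, $P_B$ produces exactly $p$ when the verifier's coins are the $x$-parts of $p$. Distinct such conversations therefore have distinct coin vectors, and $P_B$ is accepted on all of them. By soundness, there are at most $X2^{-\Lambda}$.

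In total the tree has at most
$$(D+1)^k\cdot2X2^{-\Lambda}=\frac{X}{2(D+1)}$$
transcripts. Lemma 3.1(2) gives a NO instance, which proves part 1.

*Part 2.* Suppose the algorithm exists, with ratio bounded by a polynomial $\pi(N)$. Put $d=\lceil\pi(N)(\log m+2)\rceil$. This is polynomial in $n$, and at most $D$ for large $n$. Let $Z$ be the expected number of core programs that the algorithm identifies within $d$ questions.

For an input in the language, the algorithm always stops within $d$ questions. In expectation it misses at most $\epsilon m<XY-X+1$ programs, so $Z>X-1$. For an input outside the language, Lemma 3.1(2) applies to every outcome of the coins, so $Z\le X/2$.

Up to a known power of two, $Z$ counts the pairs of a core program and a coin sequence that satisfy a certain predicate. This predicate is computable in polynomial time with the given oracle. Stockmeyer's theorem [26], which relativizes, approximates such a count within a factor $1.1$ inside the polynomial hierarchy. This decides the language, so $\mathrm{PSPACE}\subseteq\mathrm{PH}$. ∎
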